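\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{frontmatter}
\title{MSTGD with Exact Coefficients: A Tight Lower Bound of Order $k^{-4}$ on the Averaged Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Memory Stochastic sTratified Gradient Descent method (MSTGD) of Chen, Zhang, Zhang and Li rescales its stored gradients by the ratio of consecutive mean gradients. It is claimed to converge exponentially in expectation at a constant step size. We determine its rate in a very favourable setting: the coefficients are exact, the objective is a quadratic in one variable, and all classes have the same minimizer. Almost every run then converges exponentially. The expectation does not, because a run can come close to the minimizer and later burst away from it. Under a reachability condition, the probability of a burst after iteration $k$ is $\Theta(k^{-3})$, and so is the sum of all expected optimality gaps after iteration $k$. The expected gap, averaged over a window of length proportional to $k$, is therefore $\Theta(k^{-4})$. The condition holds for Gaussian noise and for a training set of two records, at every step size for which gradient descent is stable. The random contraction factor of a run is within $\eps$ of one with probability $\Theta(\eps^{5/2})$. These exponents come from an integrated Brownian motion hidden in the recursion.
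\end{abstract}
\end{frontmatter}

\section{Introduction}
Let a training set of $N$ records be divided into $C$ classes, and let class $j$ contain a fraction $w_j$ of them. The problem is
\begin{equation}
\min_{W\in\mathbb R^{\wp}}J(W)=\frac1N\sum_{i=1}^NJ_i(W).
\end{equation}
At a constant step size $h$, stochastic gradient descent stalls at a noise floor. Chen, Zhang, Zhang and Li \cite{CZZL} proposed to remove this floor by storing one gradient per class. Their method, MSTGD, is
\begin{equation}\label{eq:iter}
\begin{gathered}
G_j^k=p_j^kG_j^{k-1}+q_j^k\,g(W_k,\xi_j^k),\\
W_{k+1}=W_k-h\bar G^k_{mst},\qquad \bar G^k_{mst}=\sum_{j=1}^Cw_jG_j^k,
\end{gathered}
\end{equation}
where $g(W_k,\xi_j^k)$ is the gradient of a random record of class $j$.

Let $E_j^k$ be the mean gradient of class $j$ at $W_k$. Theorem 1 of \cite{CZZL} imposes the unbiasedness condition $p_j^k/(1-q_j^k)=E_j^k/E_j^{k-1}$. Lemma 1 there selects the pair of least variance, and Theorem 5 states that the expected optimality gap decays exponentially.

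The ratio $E_j^k/E_j^{k-1}$ must be estimated in practice, so one may hope that better estimates bring the method closer to an exponential rate. We give it the exact ratios and variances and ask how fast it can be. There are three contributions.
\begin{itemize}
\item On quadratics whose classes share a minimizer, MSTGD converges exponentially with probability one, although the gradient noise does not vanish. We find the exact order of the probability that its random rate is slow (Theorem \ref{th:as}).
\item On the same problems we prove matching bounds of order $k^{-3}$ on the expected gap summed after iteration $k$ (Theorem \ref{th:main}). This is the main result. It rules out every guarantee of order $o(k^{-4})$.
\item The lower bound already holds for $J_1=(W-1)^2/2$ and $J_2=(W+1)^2/2$, with $W_1=1$ and any $h\in(0,2)$ (Section \ref{sec:two}).
\end{itemize}

\subsection{Related works}
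One feature of MSTGD is its small memory. SAG and SAGA \cite{SAG,SAGA} obtain linear rates by storing a gradient for every record. Hofmann et al.\ \cite{Hofmann} share stored gradients among neighbouring records, at the price of an additional error.

A second feature is that the memory is transported to the new iterate by multiplication. Other methods transport it by adding a gradient difference or a Hessian--vector product \cite{STORM,CJ}. Multiplicative transport makes the error of the direction proportional to the gradient. This causes both the fast typical runs and the rare bursts.

A third feature, shown in Theorem \ref{th:closed}, is that the statistic is a least squares estimate which steers its own design. Such estimates can converge to a wrong value \cite{LR,KZ18}, and adaptive systems that lack excitation can burst \cite{Anderson}. We know of no earlier determination of the rate of \eqref{eq:iter} with exact coefficients.

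\subsection{Notation and basic definition}
\begin{itemize}
\item $e_k=J(W_k)-J_*$ is the optimality gap, and $g_j^k=g(W_k,\xi_j^k)$.
\item $\sigma_j^2>0$ is the variance of a fresh gradient of class $j$, taken to be constant. $V_j^k$ is the variance assigned to the memory $G_j^k$.
\item The coefficients act on each coordinate separately. We take $\wp=1$ except in Corollary \ref{cor:dim}.
\item $A\lesssim B$ means $A=O(B)$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on the problem, the noise law, $h$ and $W_1$.
\end{itemize}

\section{Properties of the statistic $\bar G_{mst}$}
\subsection{Closed form of $\bar G_{mst}$}
Start from $G_j^1=g_j^1$ and $V_j^1=\sigma_j^2$. Use the variances of the old memory and of the fresh gradient as in the proof of Lemma 1 of \cite{CZZL}. The coefficients of that lemma are then
\begin{equation}\label{eq:pq}
p_j^k=\frac{E_j^kE_j^{k-1}\sigma_j^2}{D_j^k},\qquad
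q_j^k=\frac{(E_j^k)^2V_j^{k-1}}{D_j^k},\qquad V_j^k=q_j^k\sigma_j^2,
\end{equation}
where $D_j^k=(E_j^k)^2V_j^{k-1}+(E_j^{k-1})^2\sigma_j^2$. They depend on the means only through their ratio.

\begin{MyThe}\label{th:closed}
Let $Q_j^k=\sum_{t\le k}(E_j^t)^2$. If $E_j^1,\dots,E_j^{k-1}$ and $Q_j^k$ are nonzero, then
\begin{equation}\label{eq:closed}
G_j^k=\frac{E_j^k}{Q_j^k}\sum_{t\le k}E_j^tg_j^t,\qquad
V_j^k=\sigma_j^2\frac{(E_j^k)^2}{Q_j^k}.
\end{equation}
If the iterates are fixed in advance, then $V_j^k$ is the least variance of a linear combination of $g_j^1,\dots,g_j^k$ with mean $E_j^k$.
\end{MyThe}
If a mean vanishes after the first iteration, we take \eqref{eq:closed} as the definition.

\subsection{Design effect of $\bar G_{mst}$}
By Theorem \ref{th:closed}, no other unbiased deterministic schedule of $p$ and $q$ has smaller variance along a fixed path. The design effect in class $j$ is $(E_j^k)^2/Q_j^k$. It equals $1/k$ when the means are constant, and it decays geometrically when they do. Geometric variance decay is therefore a consequence of fast convergence, and the two must be analysed together.

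\section{MSTGD algorithm with exact coefficients}
Algorithm \ref{alg} is the iteration \eqref{eq:iter} with the coefficients \eqref{eq:pq}. The pseudo code in \cite{CZZL} is a centred variant that uses sample estimates. We do not analyse that variant.

\begin{algorithm}
\caption{MSTGD with exact coefficients}\label{alg}
\begin{algorithmic}[1]
\STATE Inputs: $W_1$, step size $h$, class weights $w_j$, variances $\sigma_j^2$
\FOR{$k=1,2,\dots$}
\FOR{$j=1,\dots,C$}
\STATE draw $g_j^k$; if $k=1$, set $G_j^1=g_j^1$ and $V_j^1=\sigma_j^2$
\STATE if $k>1$, receive $E_j^k/E_j^{k-1}$ and update $G_j^k,V_j^k$ by \eqref{eq:iter} and \eqref{eq:pq}
\ENDFOR
\STATE $W_{k+1}=W_k-h\sum_jw_jG_j^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence rate of MSTGD}
Section \ref{sec:ass} states the assumptions. Section \ref{sec:gen} explains why we let the classes share a minimizer. Section \ref{sec:res} gives the rates.

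\subsection{Background and assumptions}\label{sec:ass}
\begin{itemize}
\item $A_1)$ We have $g_j^k=L_j(W_k-W_*)+\nu_j^k$ with $L_j>0$. The noises $\nu_j^k$ are independent, and their law does not depend on $k$. They have mean zero, variance $\sigma_j^2$ and finite moments of all orders.
\item $A_2)$ With $L=\sum_jw_jL_j$, the number $a=hL$ lies in $(0,2)$. Also $W_1\ne W_*$.
\end{itemize}
Noise with finite support gives a finite sum. Other laws give an infinite population. Put
\begin{gather*}
\sigma^2=\sum_jw_j^2\sigma_j^2,\qquad \zeta_k=\frac1\sigma\sum_jw_j\nu_j^k,\qquad x_k=\frac{L(W_k-W_*)}{\sigma},\\
I_k=\sum_{t\le k}x_t^2,\qquad M_k=\sum_{t\le k}x_t\zeta_t .
\end{gather*}
The $\zeta_k$ are i.i.d.\ with mean zero and variance one, and $e_k=\sigma^2x_k^2/(2L)$. Substitution in \eqref{eq:closed} gives $\bar G^k_{mst}=(1+M_k/I_k)\nabla J(W_k)$. Hence
\begin{equation}\label{eq:rec}
x_{k+1}=y_{k+1}x_k,\qquad y_{k+1}=1-a-a\frac{M_k}{I_k}.
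\end{equation}
The lower bounds also require that a run can stall near the minimizer.
\begin{itemize}
\item $A_3)$ There is a constant $B$ such that, for every $\eps>0$, with positive probability some $k\ge2$ satisfies
\[
0<|x_k|\le\eps,\qquad |1-y_k^2|\le B|x_k|^{2/3},\qquad I_k\le B.
\]
\end{itemize}
No lower bound on this probability is assumed. Section \ref{sec:ex} verifies $A_3)$ in two examples and shows that it cannot be dropped.

\subsection{General lower bound for classes with different minimizers}\label{sec:gen}
When the class minimizers differ, a standard argument shows that exact ratios cannot guarantee a rate $o(1/k)$.

\begin{MyThe}\label{th:gen}
Take two classes of weight $1/2$ with standard Gaussian noise and mean gradients $(1+\alpha)(W-1)$ and $(1-\alpha)(W+1)$, where $|\alpha|\le1/2$ is unknown. Every method that sees one gradient per class per iteration, together with the exact ratios, satisfies
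\[
\sup_\alpha\sum_{t\le k}\EE e_t\ge\big(\tfrac16-o(1)\big)\log k .
\]
\end{MyThe}

\subsection{Convergence results of MSTGD}\label{sec:res}
Assumption $A_1)$ removes this obstacle, and individual runs then converge exponentially.

\begin{MyThe}[Random linear rate]\label{th:as}
Under $A_1)$ and $A_2)$, the limit $\lambda=\lim_ke_k^{1/(2k)}$ exists and is less than one almost surely, and $\PP(1-\lambda\le\eps)\lesssim\eps^{5/2}$. If $A_3)$ also holds, then
\[
\PP(1-\lambda\le\eps)\asymp\eps^{5/2}\qquad(\eps\to0).
\]
\end{MyThe}

\begin{MyThe}[Tight polynomial rate]\label{th:main}
Under $A_1)$ and $A_2)$, we have $\sum_{t\ge k}\EE e_t\lesssim k^{-3}$. If $A_3)$ also holds, there is $\delta>0$ such that
\begin{equation}\label{eq:main}
\PP\Big(\sup_{t\ge k}e_t\ge\delta\Big)\asymp\sum_{t\ge k}\EE e_t\asymp k^{-3}.
\end{equation}
\end{MyThe}

\begin{MyCor}\label{cor:avg}
Under $A_1)$--$A_3)$, we have $\limsup_kk^4\,\EE e_k>0$. For every sufficiently large constant $A$,
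\[
\frac1k\sum_{k\le t<Ak}\EE e_t\asymp k^{-4}.
\]
\end{MyCor}
To see this, subtract the sums in \eqref{eq:main} at $k$ and at $Ak$. We prove the order $k^{-4}$ in this averaged sense, and do not claim it for each single $k$.

Even the almost sure rate deteriorates with the dimension.

\begin{MyCor}\label{cor:dim}
Let the $\wp$ coordinates be independent copies of a problem satisfying $A_1)$--$A_3)$. Then $1-\lim_ke_k^{1/(2k)}$ is of exact order $\wp^{-2/5}$ in probability, although $J$ has condition number one.
\end{MyCor}
Indeed, this quantity exceeds $\eps$ with probability $(1-\PP(1-\lambda\le\eps))^\wp$.

The exponents have the following informal explanation. Let $v=1-y^2$. By \eqref{eq:rec}, one step lowers $x^2$ by $vx^2$, and gives $v$ a fluctuation whose variance is of order $x^2$. On the clock $I$, therefore, $v$ resembles a Brownian motion and $x^2$ resembles minus its integral. Such a process reaches $|v|\approx\eps$, $x^2\approx\eps^3$ with probability about $\eps^{5/2}$. It stays there for about $1/\eps$ iterations, and returns to order one with probability about $\eps^{1/2}$. Taking $\eps=1/k$ gives $k^{-3}$. The proofs are in the Appendix.

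\section{Examples}\label{sec:ex}
\subsection{Results on a data set with two records}\label{sec:two}
Let $C=1$, $J_1=(W-1)^2/2$, $J_2=(W+1)^2/2$, $W_1=1$ and $0<h<2$. Then $x_k=W_k$, $a=h$ and $\zeta_k=\pm1$. To verify $A_3)$ we exhibit one sequence of signs. Each of its finite prefixes has positive probability.

Put $S_k=\sum_{t\le k}x_t(x_t+\zeta_t)$, so that $y_{k+1}=1-aS_k/I_k$. Take $\zeta_k=-1$ for $k\le1000$. This keeps $S_k=0$ and $x_{k+1}=1$. Afterwards take $\zeta_k=-1$ if $S_{k-1}\ge2x_k$, and $\zeta_k=1$ otherwise. We claim that, for $k>1000$,
\[
0<x_k\le1,\qquad x_k\le S_k\le\min(4,8x_k),\qquad 0.992\le y_{k+1}<1 .
\]
This follows by induction. A plus sign gives $x_k\le S_k\le4x_k$. A minus sign gives $x_k\le S_k\le S_{k-1}\le4$, which suffices if $x_k\ge1/2$. If $x_k<1/2$, it also gives $S_k/x_k\le8/0.992-1/2<8$. The bounds on $y_{k+1}$ follow from $I_k\ge1000$.

Now $x_k-x_{k+1}\ge ax_k^2/I_k$, so $\sum_kx_k^2/I_k<\infty$. This forces $\sup_kI_k<\infty$ and $x_k\to0$. Finally,
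\[
0<1-y_{k+1}^2\le0.032\,x_k\le x_{k+1}^{2/3}.
\]
Thus $A_3)$ holds, and so does \eqref{eq:main}.

\subsection{Results for normal gradient noise}
For Gaussian noise, $A_3)$ holds from every $W_1\ne W_*$. The law of $y_2$ has full support, so $0<|x_2|\le\eps/2$ with positive probability. Given this, the law of $y_3$ has full support, so $|1-y_3^2|\le|x_2|^{2/3}/2$ with positive probability. For $\eps\le1$ the index $k=3$ then works.

\subsection{Results for bounded noise and a distant starting point}
Let $|\zeta_k|\le B$, put $\eta=(1-|1-a|)/2$, and suppose $|x_1|\ge aB/\eta^2$. Induction gives $a|M_k|/I_k\le aB/(\eta|x_1|)\le\eta$ and $|y_{k+1}|\le1-\eta$. So every run converges at a fixed exponential rate, and $A_3)$ fails. In particular, the problem of Section \ref{sec:two} is solved exponentially fast in expectation from a distant point, but only polynomially fast from $W_1=1$.

\section{Comparison of related works}
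\subsection{Comparison with the claimed exponential rate}
The example of Section \ref{sec:two} is smooth and strongly convex. Its direction is unbiased in the sense of Theorem 1 of \cite{CZZL}, which treats the iterates as fixed. The descent argument for Theorem 5 of \cite{CZZL} needs instead the expectation given the past. That expectation is $(1+M_{k-1}/I_k)\nabla J(W_k)$, and the factor is not bounded below by a positive constant. Theorem \ref{th:main} shows that this gap cannot be repaired for the iteration \eqref{eq:iter}, \eqref{eq:pq}. Theorem \ref{th:as} identifies what remains true.

\subsection{Comparison with oracle lower bounds}
Agarwal and Bottou \cite{AB} give lower bounds for methods that query individual records. When record indices are hidden, order $N^2$ queries are necessary for high accuracy \cite{Arjevani}; see also \cite{ADJL}. These bounds do not apply to a method that receives exact ratios. Under $A_1)$, one ratio at two distinct points even determines $W_*$. Theorem \ref{th:main} is therefore a limit on how MSTGD uses its information, and an information bound cannot prove it.

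\subsection{Comparison with integrated random walks}
The exponents $5/2$ and $1/2$ are visible in McKean's law for the speed at which integrated Brownian motion returns to zero \cite{McKean}. The harmonic function of degree $1/2$ used below is that of Groeneboom, Jongbloed and Wellner \cite{GJW}. The one of degree $-5/2$ is a multiple of its derivative in position. Using such a function as an approximate martingale for a discrete process is an idea we take from Denisov and Wachtel \cite{DW}. What is new here is the appearance of this process in \eqref{eq:iter}, and the sharp estimates on the iteration clock, whose steps shrink with the position.

\section{Appendix}
This Appendix contains the proofs of Theorems \ref{th:closed}--\ref{th:main}.

\subsection{Proof of Theorem \ref{th:closed}}
\begin{proof}
Drop the index $j$. The case $k=1$ is clear. If \eqref{eq:closed} holds at $k-1$, then $D^k=\sigma^2(E^{k-1})^2Q^k/Q^{k-1}$. Hence
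\[
p^k=\frac{E^k}{E^{k-1}}\frac{Q^{k-1}}{Q^k},\qquad q^k=\frac{(E^k)^2}{Q^k},
\]
which gives \eqref{eq:closed} at $k$. If $\sum_tc_tE^t=E^k$, then $\sum_tc_t^2\ge(E^k)^2/Q^k$ by Cauchy--Schwarz. The coefficients in \eqref{eq:closed} attain equality.
\end{proof}

\subsection{Proof of Theorem \ref{th:gen}}
\begin{proof}
We argue as in dynamic pricing \cite{KZ14}. The van Trees inequality \cite{GL} bounds the Bayes squared error below by the reciprocal of the prior's Fisher information plus the mean Fisher information of the data. Give $\alpha$ the density $2\cos^2(\pi\alpha)$, whose information is $4\pi^2<40$.

The minimizer is $\alpha$, and the ratios do not depend on $\alpha$. Put $d_t=\EE(W_t-\alpha)^2=2\EE e_t$. Iteration $t$ contributes mean information $2+2\EE W_t^2\le3+4d_t$. So either $\sum_{t\le k}d_t>\log k$, or
\[
d_t\ge(40+3t+4\log k)^{-1}\qquad\text{for all }t\le k.
\]
In both cases $\sum_{t\le k}d_t\ge(1/3-o(1))\log k$.
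\end{proof}

\subsection{The Markov chain and its moments}
From now on assume $A_1)$ and $A_2)$. Put $y_*=1-a$, $y_1=1$ and $\iota=x_1^2$. By \eqref{eq:rec}, $X_k=(x_k,y_k,I_k)$ is a Markov chain with step
\begin{equation}\label{eq:step}
y'=y+\frac{x^2(y_*-y)-ax\zeta}{I},\qquad x'=y'x,\qquad I'=I+x'^2 .
\end{equation}
Its states satisfy $I\ge\max(x^2,\iota)$, and $y=0$ whenever $x=0$. States with $x=0$ are absorbing. We write $\EE_X$ and $\PP_X$ for the chain started at time $1$ from a state $X$, with $\iota$ kept fixed. Without a subscript, the chain starts as in the algorithm. Define
\begin{gather*}
u=\frac{2a^2x^2}{I^2},\qquad v=1-y^2,\qquad \rho=(u^2+v^6)^{1/6},\qquad s=vu^{-1/3},\\
\omega=1+I+y^2,\qquad \omega_*=\sup_k\omega_k .
\end{gather*}
At absorbing states $s=+\infty$. Note that $0<\rho\lesssim\omega$, $u\le\rho^3$ and $u\lesssim x^2\lesssim u\omega^2$. Since $x_k^2/I_k^2\le1/I_{k-1}-1/I_k$ for $k\ge2$, every path satisfies
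\begin{equation}\label{eq:sumu}
\sum_ku_k\le4a^2/\iota .
\end{equation}
The letter $m$ denotes a finite exponent that may change from line to line. Neither $m$ nor the implied constants depend on the state.

We use the Burkholder--Rosenthal inequality \cite{Burkholder}. For martingale differences $d_k$ and $n\ge2$, it states that
\begin{equation}\label{eq:BR}
\EE\sup_t\Big|\sum_{k\le t}d_k\Big|^n\lesssim
\EE\Big(\sum_k\EE[d_k^2\mid\mathcal F_{k-1}]\Big)^{n/2}+\sum_k\EE|d_k|^n .
\end{equation}

\begin{MyLem}\label{lem:size}
(1) For every $n$, $\EE_X\omega_*^n\lesssim\omega^m$. Almost surely $u_k\to0$ and $y_k$ converges.

(2) Let $\theta$ be a stopping time such that $|y_k|\le2$ for $k<\theta$ and $\sum_{k<\theta}x_k^2\le z$, where $z$ is a constant. For $0<d\le1$,
\[
\PP_X\Big(\sup_{k\le\theta}|y_k-y|>d\Big)\lesssim z/d^2 .
\]
\end{MyLem}
\begin{proof}
(1) By \eqref{eq:step},
\[
I_k(y_{k+1}-y_*)=(I-x^2)(y-y_*)-a\sum_{t\le k}x_t\zeta_t .
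\]
The value $I_t$ is known before $\zeta_t$ is drawn. By \eqref{eq:BR}, the supremum of $|\sum_{t\le k}x_t\zeta_t1_{\{I_t\le z\}}|$ over $k$ has $L^n$ norm $O(\sqrt z)$. Summing over dyadic $z\ge\iota$ shows that
\[
\Lambda=\sup_kI_k^{1/4}|y_{k+1}-y_*|
\]
has $L^n$ norm $O(\omega^2)$. In particular $|y_{k+1}|\lesssim1+\Lambda$.

Let $\eta=(1-|y_*|)/2$, and let $k_0$ be the first index with $I_{k_0}\ge(\Lambda/\eta)^4$, if there is one. From then on $|x_{k+1}|\le(1-\eta)|x_k|$, so $I_\infty\lesssim I_{k_0}$. Either $k_0=1$ or $I_{k_0}\le(1+y_{k_0}^2)I_{k_0-1}$. In all cases $I_\infty\lesssim I+(1+\Lambda)^6$, which gives the moment bound. The martingale $\sum x_t\zeta_t$ has finite predictable variation, so it converges, and so does $y_k$.

(2) Up to time $\theta$, the drift of $y$ in \eqref{eq:step} has total size $O(z)$, and the martingale part has variance $O(z)$. Apply Doob's inequality.
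\end{proof}

\subsection{Four homogeneous functions}
Call $F(u,v)$ \emph{regular of degree $\gamma$} if it is smooth for $u>0$ and
\[
F(r^3u,rv)=r^\gamma F(u,v),\qquad |\partial_u^i\partial_v^jF|\lesssim\rho^{\gamma-3i-j}\quad(r>0;\ i,j\ge0).
\]
Such a function extends continuously to $u=0$, $v\ne0$. We also view it as a function of the state. A homogeneous function that is smooth on $\mathbb R^2\setminus\{0\}$ is regular. Let $\KK=\partial_v^2-v\partial_u$.

\begin{MyLem}\label{lem:fun}
There are nonnegative regular functions $\Psi,H,F_0,F_1$, of degrees $-5/2$, $1/2$, $-2$, $-2$ respectively, with the following properties.
\begin{enumerate}
\item $\KK\Psi=\KK H=\KK F_0=0$, $\KK F_1=-\rho^{-4}$ and $F_0\asymp\rho^{-2}$.
\item On each set $\{s\le S\}$ we have $\Psi\gtrsim\rho^{-5/2}$, $H\gtrsim\rho^{1/2}$ and $|\partial_vH|\gtrsim\rho^{-1/2}$.
\item The functions $\rho^{5/2}\Psi$ and $\rho^{-1/2}H$ tend to zero as $s\to+\infty$.
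\end{enumerate}
\end{MyLem}
\begin{proof}
Direct differentiation gives
\begin{equation}\label{eq:ode}
\KK\big(u^\beta\phi(s)\big)=u^{\beta-2/3}\big(\phi''+\tfrac13s^2\phi'-\beta s\phi\big).
\end{equation}
Say that $\phi$ has order $l$ if $|\phi^{(n)}(s)|\lesssim(1+|s|)^{l-n}$ for all $n$. Suppose $\phi$ has order $3\beta$, $F=u^\beta\phi(s)$, and $\KK F$ is regular. Then $F$ is regular of degree $3\beta$. Indeed, the bounds on $v$-derivatives are immediate. The others follow by homogeneity for $|s|\le1$, and by induction from $\partial_uF=(\partial_v^2F-\KK F)/v$ for $|s|\ge1$.

\emph{Construction of $\Psi$ and $H$.} We use these facts about Tricomi's function $U$ \cite[Chapter 13]{DLMF}.
\begin{itemize}
\item Both $U(\alpha,c,t)$ and $e^tU(c-\alpha,c,-t)$ solve $tf''+(c-t)f'-\alpha f=0$.
\item $U(\alpha,c,t)>0$ for $\alpha,t>0$, and $U(\alpha,c,t)=t^{1-c}U(\alpha-c+1,2-c,t)$.
\item $\partial_tU(\alpha,c,t)=-\alpha U(\alpha+1,c+1,t)$, and $U(\alpha,c,t)\sim t^{-\alpha}$ as $t\to\infty$.
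\item $U(\alpha,\frac23,t)=\frac{\Gamma(1/3)}{\Gamma(\alpha+1/3)}+\frac{\Gamma(-1/3)}{\Gamma(\alpha)}t^{1/3}+O(t)$ as $t\downarrow0$.
\end{itemize}
The substitution $t=-s^3/9$ turns the vanishing of \eqref{eq:ode} into the equation above, with $\alpha=-\beta$ and $c=2/3$. For $\beta\in\{1/6,-5/6\}$ define
\[
\phi_\beta(s)=\begin{cases}
\Gamma(\frac13-\beta)\,U(-\beta,\frac23,-s^3/9),&s<0,\\
\Gamma(1+\beta)\,e^{-s^3/9}\,U(\beta+\frac23,\frac23,s^3/9),&s>0.
\end{cases}
\]
Both pieces equal $\Gamma(1/3)$ at zero. Their slopes there are $9^{-1/3}\Gamma(-1/3)$ times
\[
-\frac{\Gamma(1/3-\beta)}{\Gamma(-\beta)}\qquad\text{and}\qquad\frac{\Gamma(1+\beta)}{\Gamma(\beta+2/3)} .
\]
Both numbers equal $\Gamma(7/6)/\Gamma(5/6)$ if $\beta=1/6$, and both equal its negative if $\beta=-5/6$. So $\phi_\beta$ is a smooth solution on the whole line.

By the listed facts, $\phi_\beta$ is positive and has order $3\beta$. It is comparable to $|s|^{3\beta}$ at $-\infty$ and decays faster than any power at $+\infty$. Moreover $\phi_{1/6}'<0$ everywhere, and $|\phi_{1/6}'|\asymp|s|^{-1/2}$ at $-\infty$. Take $H=u^{1/6}\phi_{1/6}$ and $\Psi=u^{-5/6}\phi_{-5/6}$.

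\emph{Construction of $F_0$ and $F_1$.} For $\beta=-2/3$, the bracket in \eqref{eq:ode} is $(\phi'+s^2\phi/3)'$. If $\psi$ has order $l$, the only polynomially bounded solution of $\phi'+s^2\phi/3=\psi$ is
\[
T\psi(s)=\int_{-\infty}^se^{(t^3-s^3)/9}\psi(t)\,dt .
\]
L'H\^opital's rule gives $|T\psi|\lesssim(1+|s|)^{l-2}$, and $T1\sim3/s^2$ at both ends.

In fact $T\psi$ has order $l-2$. With $\chi=3\psi/(1+s^2)$ we have $T\psi=\chi+T(\chi/3-\chi')$, and both $\chi$ and the new argument have order $l-2$. Repeating this leaves a remainder $T\tilde\psi$ with $\tilde\psi$ of arbitrarily low order. By the differential equation, each derivative of this remainder costs at most two powers of $1+|s|$. This proves the claim.

Take $F_0=u^{-2/3}T1$ and $F_1=u^{-2/3}T\psi$, where $\psi(s)=\int_s^\infty(1+t^6)^{-2/3}dt$.
\end{proof}

\subsection{One step of the chain}
Fix a small constant $b>0$. Call a step from a state with $u>0$ \emph{tame} if $u\le b\omega^{-24}$ and $|\zeta|\le u^{-1/12}$, and \emph{wild} otherwise. Let $Z$ be the sum of $u_k^{-1/3}$ over all wild steps.

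\begin{MyLem}\label{lem:step}
If $b$ is small enough, the following hold.

(1) Every step has $\rho'\gtrsim u^{1/3}$. A tame step has
\[
|v'-v|\le u^{1/3}/10,\qquad (1-\sqrt u)(1-v')u\le u'\le(1-v')u .
\]
If $\rho\le1/10$, a tame step has $|u'-u|\le u/5$ and $\rho/2\le\rho'\le2\rho$. If $\rho>1/10$, it has $\rho'>1/20$.

(2) All moments of $Z$ are finite. For every $n$,
\begin{equation}\label{eq:wild}
\EE_X\big[u^{-1}(\omega+\omega')^n;\ \text{the step is wild}\big]\lesssim u\omega^m .
\end{equation}

(3) If $F$ is regular of degree $\gamma\in[-3,1]$ and $n\ge0$, then
\begin{equation}\label{eq:drift}
\big|\EE_X[I'^nF(X')]-I^nF(X)-I^nu\,\KK F(X)\big|\lesssim u\big(I^n\rho^{\gamma-3/2}+\omega^m\big).
\end{equation}
This remains true if the value after a wild step is replaced by a bounded number or by the value before the step.
\end{MyLem}
\begin{proof}
Write $\Delta$ for the increment over the step. By \eqref{eq:step},
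\[
\Delta y=\pm\sqrt{u/2}\,\zeta+O(u\omega^2),\qquad \Delta v=-2y\Delta y-(\Delta y)^2,\qquad u'=u(1-v')(I/I')^2,
\]
where the sign is determined by the state.

(1) If $|v'|\ge1/2$, then $\rho'\gtrsim u^{1/3}$ because $u$ is bounded. Otherwise $I'\le5I/2$, so $u'\ge2u/25$. On a tame step, $|\Delta v|\lesssim\omega u^{5/12}\le b^{1/12}u^{1/3}$ and $I'/I-1\lesssim u\omega^2\le\sqrt{bu}$. The remaining statements follow, since $\rho$ is the $\ell^6$ norm of $(u^{1/3},v)$.

(2) On a wild step, $u^{-1}\lesssim\omega^{24}+\zeta^{12}$. On every step, $\omega'\lesssim\omega^2(1+\zeta^2)$. Writing $u^{-1}=u\cdot u^{-2}$ gives \eqref{eq:wild}. Similarly, $Z\lesssim\sum_ku_k(\omega_k^{32}+\zeta_k^{16})$. By \eqref{eq:sumu} and H\"older's inequality,
\[
Z^n\lesssim\omega_*^{32n}+\sum_ku_k\zeta_k^{16n},
\]
and the right side has finite mean.

(3) Each of the three terms on the left of \eqref{eq:drift}, before taking the expectation, is $O(u^{-1}(\omega+\omega')^{n+1})$. So \eqref{eq:wild} covers the wild steps, with or without the replacement. We may therefore assume $u\le b\omega^{-24}$ and integrate over tame steps only. This truncation changes each moment of $\zeta$ by $O(u^l)$, for every $l$.

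Suppose $\rho\le1/10$. On a tame step,
\begin{equation}\label{eq:incr}
\begin{gathered}
\Delta v=\pm\sqrt{2u}\,y\zeta+O\big(u(\omega^2+\zeta^2)\big),\qquad |\Delta v|\lesssim\sqrt u\,(1+|\zeta|),\\
\Delta u=-uv+O\big(u^{3/2}(1+|\zeta|)\big).
\end{gathered}
\end{equation}
Hence $\EE\Delta v=O(u\omega^2)$, $\EE(\Delta v)^2=2u+O(u\rho\omega^2)$ and $\EE\Delta u=-uv+O(u^{3/2})$. Along the segment from $(u,v)$ to $(u',v')$, the value of $\rho$ changes by at most a factor of two. Taylor's formula gives
\begin{multline*}
\Delta F=F_u\Delta u+F_v\Delta v+\tfrac12F_{vv}(\Delta v)^2\\
+O\big(\rho^{\gamma-6}(\Delta u)^2+\rho^{\gamma-4}|\Delta u\,\Delta v|+\rho^{\gamma-3}|\Delta v|^3\big).
\end{multline*}
Using $u\le\rho^3$, we obtain
\[
\EE\Delta F=u\KK F+O\big(u\rho^{\gamma-3/2}+u\omega^2\rho^{\gamma-1}\big).
\]
The change of $I^n$ adds $O(I^nu\omega^2\rho^\gamma)$. Finally, $\omega^2\rho^{\gamma-1}\le\rho^{\gamma-3/2}+\omega^{18}$, as one sees by comparing $\rho$ with $\omega^{-4}$.

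Suppose $\rho>1/10$. Then $|v|>1/20$ along the segment, so the first and second derivatives of $F$ are bounded there. The quantities $|\EE\Delta v|$, $\EE(\Delta v)^2$, $\EE|\Delta u|$, $\EE(\Delta u)^2$ and $\EE|F(X')\Delta(I^n)|$ are all $O(u\omega^m)$. This proves \eqref{eq:drift}.
\end{proof}

\subsection{The probability of stalling}
Let $\kappa_\eps$ be the first time at which $\rho_k\le\eps$.

\begin{MyLem}\label{lem:stall}
Fix $n\ge0$ and $S>0$. For every state $X$ and bounded stopping time $\tau$,
\begin{align}
\EE_X\sum_kI_k^nu_k\rho_k^{-4}&\lesssim I^n\rho^{-2}+\omega^m,\label{eq:green}\\
\big|\EE_X[I_\tau^n\Psi(X_\tau)]-I^n\Psi(X)\big|&\lesssim I^n\rho^{-2}+\omega^m.\label{eq:psi}
\end{align}
For every stopping time $\tau$ and all $r,\eps\in(0,1]$,
\begin{align}
\EE[\omega_\tau^n;\ \tau<\infty,\ \rho_\tau\le r,\ s_\tau\le S]&\lesssim r^{5/2},\label{eq:hit}\\
\PP(\kappa_\eps<\infty)&\lesssim\eps^{5/2}.\label{eq:ball}
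\end{align}
Moreover, $v_\infty=\lim v_k$ is almost surely positive, from every starting state.
\end{MyLem}
\begin{proof}
By \eqref{eq:drift}, the drift of the nonnegative process $I^nF_1$ is at most $-\frac12I^nu\rho^{-4}+O(u\omega^m)$. By \eqref{eq:sumu} and Lemma \ref{lem:size}, the terms $u_k\omega_k^m$ have total expectation bounded by a power of $\omega$. This gives \eqref{eq:green}.

The drift of $I^n\Psi$ is $O(I^nu\rho^{-4}+u\omega^m)$, which gives \eqref{eq:psi}. On the event in \eqref{eq:hit} we have $\omega_\tau\lesssim I_\tau$ and $\Psi(X_\tau)\gtrsim r^{-5/2}$. So \eqref{eq:hit} follows from \eqref{eq:psi} and Fatou's lemma.

For \eqref{eq:ball}, use the regular function
\[
f=\rho^{-3}\exp(13uv^3/\rho^6)\asymp\rho^{-3}.
\]
On $u=0$ we have $\KK f=-|v|^{-5}$. By homogeneity, there is $S$ such that $\KK f\le-\rho^{-5}/2$ for $|s|>S$. Thus the drift of $f$ is at most
\[
O\big(u\rho^{-5}1_{\{|s|\le S,\ \rho\le1\}}+u\omega^m\big).
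\]
Apply \eqref{eq:green} and \eqref{eq:hit} at the first entrance to $\{|s|\le S,\ r/2<\rho\le r\}$. The visits to this set contribute $O(r^{-1}r^{-2}r^{5/2})$ to the expected sum of $u\rho^{-5}$. Summing over dyadic $r\ge\eps$ gives $\EE f(X_{\kappa_\eps\wedge t})\lesssim\eps^{-1/2}$ for all $t$. This proves \eqref{eq:ball}.

Finally, \eqref{eq:drift} for $F=\rho^{-2}$ and \eqref{eq:green} give $\sup_k\EE_X\rho_k^{-2}<\infty$. Since $\rho_k\to|v_\infty|$, Fatou's lemma shows that $v_\infty\ne0$. If $v_\infty<0$, then $|x_k|$ grows geometrically, which contradicts $I_\infty<\infty$.
\end{proof}

\begin{MyLem}\label{lem:low}
Under $A_3)$, there are constants $S,B$ such that, for small $\eps$ and $\kappa=\kappa_\eps$, the event
\[
\mathcal A_\eps=\{\kappa<\infty,\ \rho_\kappa\ge\eps/2,\ s_\kappa\le S,\ I_\kappa\le B\}
\]
satisfies $\PP(\mathcal A_\eps)\gtrsim\eps^{5/2}$.
\end{MyLem}
\begin{proof}
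The states supplied by $A_3)$ have $s$ and $\omega$ bounded and $\rho$ arbitrarily small. At these states $\Psi\gtrsim\rho^{-5/2}$, which dominates the error in \eqref{eq:psi} for $n=0$. Hence there are a time $k_0$, a number $\rho_0>0$ and an event $\mathcal A$ determined by $X_1,\dots,X_{k_0}$, with $\PP(\mathcal A)>0$, on which two things hold. First, $\rho_k\ge\rho_0$ for $k\le k_0$. Second, $\Psi(X_{k_0})$ exceeds that error by at least one.

For $\eps<\rho_0$ and $t\ge k_0$ it follows that $\EE\Psi(X_{\kappa\wedge t})\ge\PP(\mathcal A)$. Before $\kappa$ the function $\Psi$ is bounded, and $\Psi(X_t)\to0$ because $v_\infty>0$. Letting $t\to\infty$ gives
\[
\EE[\Psi(X_\kappa);\ \kappa<\infty]\ge\PP(\mathcal A).
\]
We remove three parts of this expectation.
\begin{itemize}
\item If $\rho_\kappa<\eps/2$ and $\eps$ is small, the last step was wild, so $\rho_\kappa^{-1}\lesssim Z$. This part is $O(\eps\,\EE Z^{7/2})$.
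\item The part with $\rho_\kappa\ge\eps/2$ and $s_\kappa>S$ is $O(\sup_{s>S}\rho^{5/2}\Psi)$, by \eqref{eq:ball}.
\item The part with $I_\kappa>B$ is $O(1/B)$, by \eqref{eq:psi} with $n=1$.
\end{itemize}
For large $S,B$ and small $\eps$, their sum is below $\PP(\mathcal A)/2$. On the remaining event $\mathcal A_\eps$ we have $\Psi(X_\kappa)\lesssim\eps^{-5/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:as}}
\begin{proof}
By \eqref{eq:rec} and Lemma \ref{lem:size}, $\lambda=\lim|y_k|$. So $1-\lambda^2=v_\infty>0$, and the upper bound follows from \eqref{eq:ball}.

For the lower bound, restart the chain at time $\kappa$ on $\mathcal A_\eps$. The drift of $F_0$ is $O(u\rho^{-7/2}+u\omega^m)$, and $\rho^{-7/2}\le\eps^{1/4}\rho^{-4}+\eps^{-7/4}$. By \eqref{eq:sumu} and \eqref{eq:green}, the total expected drift is $O(\eps^{-7/4})$, whereas $F_0(X_\kappa)\gtrsim\eps^{-2}$. Thus $\EE[\rho_{\kappa+t}^{-2};\mathcal A_\eps]\gtrsim\eps^{1/2}$ uniformly in $t$. By \eqref{eq:ball}, $\sup_k\rho_k^{-2}$ is integrable, so
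\[
\EE[v_\infty^{-2};\mathcal A_\eps]\gtrsim\eps^{1/2}.
\]
Again by \eqref{eq:ball}, the parts with $v_\infty>A\eps$ and $v_\infty<\eps/A$ contribute $O(A^{-2}\eps^{1/2})$ and $O(A^{-1/2}\eps^{1/2})$. For a large constant $A$ we conclude that $\PP(v_\infty\le A\eps)\gtrsim\eps^{5/2}$.
\end{proof}

\subsection{The probability of a burst}
\begin{MyLem}\label{lem:burst}
(1) Every state satisfies $R(X):=\EE_X\sum_kx_k^2\lesssim\rho^{1/2}\omega^m$.

(2) Given $S,B$, there is $\delta_0>0$ such that $\PP_X(\sup_kx_k^2\ge\delta_0)\gtrsim\rho^{1/2}$ whenever $s\le S$, $I\le B$ and $\rho$ is small enough.
\end{MyLem}
\begin{proof}
Consider the regular function $P=v+u\rho^{-2}-B_0H^2$ of degree one. On $u=0$, $v>0$ we have $\KK(u\rho^{-2})=-1/v$. So $\KK(u\rho^{-2})\le-1/(2\rho)$ for $s$ above some $S_0$. Also $\KK v=0$ and $\KK(H^2)=2(\partial_vH)^2\ge0$, and the latter is $\gtrsim1/\rho$ for $s\le S_0$. For large $B_0$, therefore, $\KK P\le-1/(2\rho)$ everywhere.

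Let $\bar I$ and $\bar\omega$ be the starting values of $I$ and $\omega$. Define
\[
H^\pm=H\pm(AP+I-\bar I),\qquad \mathcal D=\{\rho\le r,\ I\le\bar I+1\},\qquad r=b_1\bar\omega^{-m_1}.
\]
Let $\tau$ be the first time at which the chain is outside $\mathcal D$ or has just made a wild step. After a wild step, set $H^+_\tau=1$ and $H^-_\tau=0$.

By Lemma \ref{lem:step}, the drift of $H$ is $O(u/\rho+u\omega^m)$. The drift of $P$ is at most $-u/(2\rho)+O(u\rho^{-1/2}+u\omega^m)$. The drift of $I$, and the effect of the values assigned after wild steps, are $O(u\omega^m)$. In $\mathcal D$ we have $\omega\lesssim\bar\omega$. Choose $A$ large, then $m_1$ large and $b_1$ small. Up to time $\tau$, the process $H^+$ is then a bounded supermartingale and $H^-$ is a bounded submartingale.

A tame step from $\mathcal D$ ends in $\{\rho\le2r\}$. For small $b_1$, on this set,
\begin{equation}\label{eq:small}
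AB_0H\le\tfrac12,\qquad H+A|P|<1,\qquad H+AP\ge\tfrac12H+Av\gtrsim\rho .
\end{equation}
The last bound uses $v\gtrsim\rho$ for $s\ge1$, and $H\gtrsim\rho^{1/2}$ for $s\le1$.

(1) If $\rho>r$, the claim follows from Lemma \ref{lem:size}. Otherwise $H^+$ starts at $O(\rho^{1/2})$. By \eqref{eq:small} it is nonnegative, and $H^+_\tau\gtrsim r$ when $\tau<\infty$. Its final value is at least $I_{\tau-1}-\bar I$, also when $\tau=\infty$. Hence
\[
\PP_X(\tau<\infty)\lesssim\rho^{1/2}/r,\qquad \EE_X\sum_{k<\tau}x_k^2\lesssim\rho^{1/2}\bar\omega^2 .
\]
By Lemma \ref{lem:size}, the sum from $\tau$ on has mean $O(\EE_X[\omega_\tau^m;\tau<\infty])$. After a tame exit, $\omega_\tau\lesssim\bar\omega$, so the first bound applies. By \eqref{eq:wild}, wild exits contribute $O(\bar\omega^m\EE_X\sum_{k<\tau}u_k)$, so the second bound applies.

(2) Here $\bar\omega\le B+3$. We use $B+3$ in place of $\bar\omega$, so that $r$ is a constant. For small $\rho$ we have $H^-(X)\gtrsim\rho^{1/2}$. On $\{\tau=\infty\}$, the limit of $H^-$ is at most $-Av_\infty<0$. Therefore
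\[
\PP_X(\tau<\infty,\ H^-_\tau>0)\gtrsim\rho^{1/2}.
\]
On this event the last step was tame, and \eqref{eq:small} gives $I_\tau<\bar I+1$. So $r<\rho_\tau\le2r$. Also $Av_\tau\le2H(X_\tau)$, so $s_\tau$ is bounded above by a constant, by Lemma \ref{lem:fun}(3). It follows that either $u_\tau\gtrsim1$ or $v_\tau\le-r/2$.

In the first case $x_\tau^2\ge\delta_0$ for small $\delta_0$. In the second case $|y_\tau|\ge1+2d$ for a constant $d>0$. Run the chain until $x^2\ge\delta_0$ or $|y-y_\tau|>d$. Before this time, $|x|$ grows by a factor of at least $1+d$ per step. So the time is finite, and the preceding values of $x^2$ sum to $O(\delta_0/d)$. For small $\delta_0$, Lemma \ref{lem:size}(2) shows that we stop with $x^2\ge\delta_0$ with probability at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: the lower bound}
\begin{proof}
Let $k$ be large and $\eps=b_2/k$, where $b_2$ is a small constant. Restart the chain at $\kappa=\kappa_\eps$ on $\mathcal A_\eps$. At that time $x_\kappa^2\lesssim\eps^3$, and either $v_\kappa\le-\eps/4$ or $u_\kappa\gtrsim\eps^3$.

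Consider the next $k$ steps. As long as $|y-y_\kappa|\le\eps/32$, we have $|v-v_\kappa|\le\eps/8$, and $x^2$ stays within a factor of two of $x_\kappa^2$. The sum of $x^2$ over these steps is $O(k\eps^3)=O(b_2\eps^2)$. By Lemma \ref{lem:size}(2), for small $b_2$ the bound on $y$ holds for all $k$ steps with probability at least $1/2$.

In that case $X_{\kappa+k}$ has $\rho\asymp\eps$ and $I\le B+1$, and its value of $s$ is bounded above by a constant. Lemmas \ref{lem:low} and \ref{lem:burst}(2) now give
\[
\PP\Big(\sup_{t\ge k}x_t^2\ge\delta_0\Big)\gtrsim\eps^{5/2}\eps^{1/2}\asymp k^{-3}.
\]
Take $\delta=\sigma^2\delta_0/(2L)$. Since $\delta\,\PP(\sup_{t\ge k}e_t\ge\delta)\le\sum_{t\ge k}\EE e_t$, only the upper bound on this sum remains.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: the upper bound}
\begin{proof}
By dyadic summation, it suffices to prove, for large integers $K$, that
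\begin{equation}\label{eq:goal}
\EE\sum_{2K\le k\le4K}x_k^2\lesssim K^{-3}.
\end{equation}
Let $\eta_0\in(0,1/10)$ be a small constant, and let $\Omega=\{\omega_*+Z\le K^{\eta_0}\}$. The sum in \eqref{eq:goal} is at most $\omega_*$, and $\omega_*+Z$ has all moments. So the complement of $\Omega$ contributes $O(K^{-3})$. Paths absorbed before time $k$ contribute nothing to $x_k^2$.

\emph{Step 1: a function that measures time.} Let $\chi$ be smooth, odd and nondecreasing, with $\chi(s)=1$ for $s\ge1$. Put
\[
\Phi=-u^{-1/3}\chi(s),\qquad d_t=\Phi(X_{t+1})-\Phi(X_t)+\tfrac14 .
\]
We bound $d_t$ for three kinds of step, using Lemma \ref{lem:step}(1).

A tame step from $|s|>2$ has $d_t\le0$. If $s>2$, then $v'\ge1.9u^{1/3}$ and $u'\le u(1-v')$. So $s'\ge1$, and $u^{-1/3}$ increases by at least $1/4$. If $s<-2$, then $v'\le-1.9u^{1/3}$ and $u(1+u^{1/3})\le u'\le u(1+|v'|)$. So $s'\le-1$, and $u^{-1/3}$ decreases by at least $1/4$.

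A wild step has $d_t\lesssim\omega_*u_t^{-1/3}$. Indeed, $\Phi(X')>0$ requires $v'<0$, and then $u'\gtrsim u\omega_*^{-2}$. On $\Omega$, the wild steps contribute at most $O(K^{2\eta_0})$ in total.

Group the tame steps from $|s|\le2$ with $u^{1/3}>1/K$ by their scale $r/2<u^{1/3}\le r$, where $r=2^j/K$ and $j\ge1$. Each has $|d_t|\lesssim1/r$, and by \eqref{eq:sumu} there are $O(r^{-3})$ of them at scale $r$. So the scales $r>K^{-1/5}$ contribute $O(K^{4/5})$ in total.

\emph{Step 2: the small scales.} For $r=2^j/K\le K^{-1/5}$ define
\begin{gather*}
\mathcal C_r=\{|s|\le2,\ r/2<u^{1/3}\le r,\ \omega\le K^{\eta_0}\},\\
Y_r(k)=\sum_{t<k}d_t\,1_{\{X_t\in\mathcal C_r,\ \text{step $t$ is tame}\}}.
\end{gather*}
Choose $\eta_0$ so small that $\omega^m\le r^{-2}$ on $\mathcal C_r$, for the exponents $m$ in \eqref{eq:drift} and \eqref{eq:green} with $n=0$.

On $\mathcal C_r$ we have $u\rho^{-4}\asymp1/r$. By \eqref{eq:green}, the number of visits to $\mathcal C_r$ has mean $O(1/r)$, uniformly over starting states in $\mathcal C_r$. Expanding its $n$th power and applying the Markov property at the ordered visit times shows that its $n$th moment is $O(r^{-n})$.

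A tame step from $\mathcal C_r$ stays in $\{|s|\le3\}$. There $\Phi$ agrees with a regular function of degree $-1$, obtained by a smooth cutoff in $s$. By \eqref{eq:drift}, the summand of $Y_r$ at a visit has conditional mean $O(1)$. By \eqref{eq:incr}, it has size $O(r^{-1/2}(1+|\zeta_t|))$. Applying \eqref{eq:BR} to the centred summands gives
\begin{equation}\label{eq:Y}
\EE_X\sup_k|Y_r(k)|^{16}\lesssim r^{-16}\qquad(X\in\mathcal C_r).
\end{equation}

Let $\tau_r$ be the first $k$ with $Y_r(k)>\frac1{100}\sqrt{K/r}$. Given the first entrance to $\mathcal C_r$, the probability that $\tau_r<\infty$ is $O((Kr)^{-8})$, by \eqref{eq:Y}. At time $\tau_r$ we have $\rho\lesssim r$. Apply Lemma \ref{lem:burst}(1) at $\tau_r$. Then use Cauchy--Schwarz and Lemma \ref{lem:size} conditionally on the first entrance, and finally \eqref{eq:hit} for that entrance. This yields
\[
\EE\sum_{k\ge\tau_r}x_k^2\lesssim r^{1/2}\,\EE[\omega_{\tau_r}^m;\tau_r<\infty]
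\lesssim r^{1/2}(Kr)^{-4}r^{5/2}=2^{-j}K^{-3}.
\]
Let $\tau_0$ be the first time with $|s|\le2$ and $u^{1/3}\le8/K$. By Lemma \ref{lem:burst}(1) and \eqref{eq:hit}, $\EE\sum_{k\ge\tau_0}x_k^2\lesssim K^{-3}$. Let $\tau$ be the minimum of $\tau_0$ and all the $\tau_r$. Summing over $j$ shows that the terms of \eqref{eq:goal} with $k\ge\tau$ contribute $O(K^{-3})$.

\emph{Step 3: the remaining terms.} Suppose that $\Omega$ holds, $2K\le k\le4K$, $k<\tau$ and $x_k\ne0$. By Steps 1 and 2,
\[
\Phi(X_K)-\Phi(X_1)+\frac{K-1}4\le\frac K{100}\sum_{j\ge1}2^{-j/2}+O(K^{4/5}).
\]
So $\Phi(X_K)\le-K/8$ for large $K$. This implies $u_K^{1/3}\le8/K$ and $s_K>0$. Since $K<\tau_0$, in fact $s_K>2$.

Every step from a state with $u^{1/3}\le8/K$ is tame, because $Z\le K^{\eta_0}$. A tame step from $s>2$ keeps $v$ positive and decreases $u$. As $k<\tau_0$, induction shows that $s_t>2$ and that $u_t$ decreases throughout $K\le t\le k$. Moreover,
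\[
u_k\le\exp\Big(-\sum_{K<t\le k}v_t\Big).
\]
If $u_k\ge K^{-5}$, then at least half of the times $t\in(K,2K]$ have $v_t\le10K^{-1}\log K$. At these times $\rho_t\lesssim v_t$ and $u_t\ge u_k$. Whether or not $u_k\ge K^{-5}$, it follows that
\[
u_k\lesssim K^{-5}(\log K)^4\Big(1+\sum_tu_t\rho_t^{-4}\Big).
\]
On $\Omega$ we have $x_k^2\lesssim K^{2\eta_0}u_k$. By \eqref{eq:green}, the remaining terms contribute $O(K^{-4+2\eta_0}(\log K)^4)$ to \eqref{eq:goal}. This completes the proof.
\end{proof}

\end{document}
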